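\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newcommand{\sst}{{\tt SST}}
\newcommand{\sststar}{{\tt SST$^\ast$}}
\newcommand{\sweep}{{\tt SWEEP}}
\newcommand{\chain}{{\tt CHAIN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xfree}{\mathbb{X}_f}
\newcommand{\Xgoal}{\mathbb{X}_G}
\newcommand{\U}{\mathbb{U}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\walls}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}
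\newtheorem{coro}[thm]{Corollary}

\title{The Time--Memory Trade-off of\\ Kinodynamic Planning by Forward Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse tree planners such as \sst\ compute near-optimal trajectories from forward propagation alone, but the nodes they keep still fill the $d$-dimensional state space. This paper determines how much of that memory is necessary. The setting has bounded Lipschitz dynamics and running cost, a fixed horizon, $d\ge3$, and a planner that can propagate only from states it has reached and still stores. Suppose the planner has room for $M\ge C\log(1/\eps)$ nodes and $M$ words of logarithmic length, and let $Z=\max\{1,\eps^{-(d-1)}/M\}$. In the worst case, coming within $\eps$ of the best trajectory of clearance $\eps$ takes
$2^{\Theta(\log(1/\eps)+\log^2 Z)}$
propagations. The least memory that permits a polynomial number of propagations is therefore $\eps^{-(d-1)+o(1)}$, one dimension less than a cover of the state space. With any smaller exponent the number is $\eps^{-\Theta(\log(1/\eps))}$, and logarithmically many nodes already achieve this. The upper bound comes from a new deterministic planner, \sweep, which needs no controllability assumption. The lower bound holds for all randomized planners in the model, already for a known linear system with $d-1$ controls among polyhedral obstacles.
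\end{abstract}

\section{Introduction}

\head{Planning by Forward Propagation:} For many robots the only usable model is a simulator, which applies a control to a saved state and reports the outcome. Tree planners such as {\tt RRT} and {\tt EST} work with this primitive \citep{LK01,HKLR02}. \citet{LLB16} raised the question of whether it also suffices for asymptotic optimality. They found that a na\"ive random tree is already asymptotically optimal, though extremely slow. They concluded that the real issue is to converge quickly while storing little.

\head{The Role of Sparsity:} Their planner, \sst, covers the reachable space by small balls and keeps the cheapest node of each ball active. With a pruning radius $\delta_s$, which must be smaller than the clearance, there are $O(\delta_s^{-d})$ active nodes. The asymptotically optimal variant, \sststar, lets the radius tend to zero and so gives up sparsity. Later pruning planners also keep a $d$-dimensional cover (Section~\ref{sec:background}).

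\head{Lack of a Memory Bound:} It has not been known whether such a cover is needed. A discarded node can be generated again, so memory can be exchanged for time. It was conceivable that a planner with very few nodes converges at a polynomial rate. It was equally conceivable that nothing much smaller than a cover does.

\head{Summary of Contribution:} This paper shows that neither is the case and gives the rate of exchange (Theorem~\ref{thm:main} and Table~\ref{tab:regimes}). The results concern bounded Lipschitz systems with $d\ge3$ over a fixed horizon. They apply to planners that learn about the problem only by propagating finite-precision controls from stored nodes. Accuracy $\eps$ means a cost within $\eps$ of the best trajectory of clearance $\eps$.
\begin{enumerate}
\item[a)] A deterministic planner, \sweep, reaches accuracy $\eps$ with polynomially many propagations and fewer than $\eps^{-(d-1)}$ nodes. If its memory is $\eps^{-(d-1)}/Z$, the bound on propagations grows by a factor $2^{O(\log^2Z)}$. This holds down to $O(\log(1/\eps))$ nodes.
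\item[b)] No randomized planner does better in the worst case, apart from constants in the exponent. The hard problems have $d-1$ controls, and even finding a feasible trajectory in them takes this long.
\item[c)] The obstruction persists when the problem is fixed and only the accuracy is refined (Corollary~\ref{coro:fixed}). Thus polynomial growth of memory, as in \sststar, cannot be avoided by a planner that converges at a polynomial rate.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|}
\hline
Memory $M$ & Propagations needed and sufficient\\
\hline\hline
$M\ge \eps^{-(d-1)}\,2^{-O(\sqrt{\log(1/\eps)})}$ & $\eps^{-\Theta(1)}$\\
\hline
$M=\eps^{-(d-1)}/Z\ \ge C\log(1/\eps)$, with $Z\ge 1$ & $\eps^{-\Theta(1)}\,2^{\Theta(\log^2Z)}$\\
\hline
$C\log(1/\eps)\le M\le\eps^{-(d-1-\theta)}$, with $\theta>0$ fixed & $\eps^{-\Theta(\log(1/\eps))}$\\
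\hline
\end{tabular}
\caption{The worst-case price of accuracy $\eps$ under the hypotheses of Theorem~\ref{thm:main}.}
\label{tab:regimes}
\end{table}

\head{Paper Overview:} Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:setup} defines the model and states the main theorem. Section~\ref{sec:algos} describes \sweep. Section~\ref{sec:analysis} proves the two bounds, with three proofs deferred to appendices. Section~\ref{sec:discussion} discusses their scope.

\section{Background}
\label{sec:background}

\head{Optimal Planning without Steering:} Provable approximation in kinodynamic planning began with grid search for a point mass \citep{DXCR93}. Asymptotic optimality of sampling-based planners was first obtained with a steering function \citep{KF11}. Without one, it can be obtained by searching the state--cost space \citep{HZ16,KGS20}, or by label correction on a refining grid \citep{PF16}.

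\head{Sparse Data Structures:} Sparse roadmaps \citep{DB14} and \sst\ \citep{LLB16} trade some path quality for a smaller graph. \citet{PHL26} give a parallel planner that also prunes by local cost. \citet{MF26} point out that pruning can remove the trajectories tracked in the original analysis of \sst, and they revise that analysis. \citet{DH26} obtain finite-sample guarantees for differentially flat systems, with a tree size whose exponent in the inverse pruning scale is the dimension of the flat state. These are analyses of particular planners. None of them goes below a full-dimensional cover or bounds the memory of arbitrary planners from below.

\head{Graph Search in Small Space:} Directed reachability on $n$ vertices can be decided in space $O(\log^2 n)$ \citep{Sav70}. It can also be decided in polynomial time and space $n/2^{\Theta(\sqrt{\log n})}$ \citep{BBRS98}. In planar grids, storing only the boundaries of subgrids gives polynomial time and space $n^{1/2+\theta}$ \citep{AD11}, which has been improved to $n^{1/4+\theta}$ \citep{JT19}. Frontier search \citep{KZTH05} is a practical method in a similar spirit. Strong lower bounds are known for jumping automata, whose pebbles either follow edges or jump to one another \citep{CR80,Poo93}. There, \citet{EPA99} prove that space $S\le n^{1-\theta}$ forces time $2^{\Omega(\log^2(n/S))}$. For larger $S$ their exponent loses a factor $\log\log n$.

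\head{Closely Related Contributions:} The shape $2^{\log^2}$ of the trade-off comes from \citet{BBRS98} and \citet{EPA99}. The contribution here is to locate the threshold for continuous planning and to attain it for all Lipschitz systems. This does not follow by discretization. A planner cannot move a node to a grid point, and the errors of replacing nodes by nearby ones accumulate along a trajectory. Moreover, a trajectory may avoid a given separating surface for a long time. The following ideas are borrowed:
\begin{itemize}
\item \sweep\ recomputes intermediate nodes in groups, as in \citet{Sav70} and \citet{BBRS98}. It stores them on separators, as in \citet{AD11}.
\item Its pruning rule is a proximal map \citep{Mor65}. The analysis of the rule adapts the classical approximation of convex bodies by few points \citep{Dud74,BI75,Cha06}.
\item The lower bound follows the recursive strategy of \citet{EPA99} and the progress argument of \citet{BC82}. It uses a variant in which the graph is public and only the state of its edges is hidden, since a planner sees coordinates. A full proof is included.
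\item The embedding of that graph in the state space is a directed version of the construction of \citet{KB67}.
\end{itemize}

\section{Problem Setup}
\label{sec:setup}

The system and the cost of a trajectory $\pi$ of duration $t_\pi$ are
\begin{equation}
\dot x=f(x,u),\quad x\in\reals^d,\quad u\in\U=[-1,1]^l,\qquad cost(\pi)=\int_0^{t_\pi}g(\pi(t),u(t))\,dt .
\end{equation}
A \emph{problem} consists of $f$, $g$, an initial state $x_0$, a free space $\Xfree\subseteq\reals^d$ and a goal region $\Xgoal\subseteq\Xfree$. Distances, diameters and balls refer to the maximum norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$, and logarithms are binary.

\begin{assumption}\label{ass:lip}
The running cost $g$ is nonnegative. For a known $K\ge1$, the map $F=(f,g)$ satisfies $\|F\|\le K$ and
$\|F(x,u)-F(x',u')\|\le K(\|x-x'\|+\|u-u'\|)$.
\end{assumption}

Neither Chow's condition nor the dynamic clearance of \citet{LLB16} is assumed. Implied constants depend only on $d$, $l$ and $K$ (and on $\theta$ where it appears), and $\eps$ is sufficiently small in terms of these.

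\begin{definition}[$\eps$-Robust Solution]
A trajectory $\pi$ from $x_0$, generated by a measurable control, is an $\eps$-robust solution if $t_\pi\le1$, the closed $\eps$-ball around each of its states lies in $\Xfree$, and the one around its last state lies in $\Xgoal$. The infimum of the costs of such solutions is $c^*_\eps$, and $c^*=\lim_{\eps\to0}c^*_\eps$.
\end{definition}

Any other fixed horizon reduces to $1$ by rescaling time. A \emph{node} is a pair $(x,c)$ of a state and the cost at which it was reached. The \emph{root} is $(x_0,0)$.

\begin{definition}[Planner with Memory $M$]\label{def:planner}
Let $b=\lceil4\log(1/\eps)\rceil$. Between iterations, a planner with memory $M$ holds the root, $M$ further nodes (initially copies of the root), and $M$ words of $b$ bits. In one iteration it selects a node that it holds, a control $u\in\U\cap2^{-b}\ints^l$ and a duration $t\in[0,1]\cap2^{-b}\ints$. The simulator reports a collision if the resulting trajectory leaves $\Xfree$. Otherwise it returns the new node and tells whether it lies in $\Xgoal$. The planner then rewrites its words and decides which nodes to keep. Its decisions are arbitrary functions of its memory, the latest answer, the iteration number, $\eps$, and a read-only random string.
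\end{definition}

Any larger constant could replace $4$. With finite-precision controls, {\tt RRT}, {\tt EST} and \sst\ are planners of this kind. Words must be counted along with nodes, because a planner with unlimited words could store control sequences and replay them.

\begin{definition}[Propagation Complexity]
$N(\eps,M)$ is the least $N$ for which some planner with memory $M$ has the following property. On every problem that satisfies Assumption~\ref{ass:lip} and has $c^*_\eps<\infty$, with probability at least $1/2$, its first $N$ iterations generate a node in $\Xgoal$ of cost at most $c^*_\eps+\eps$.
\end{definition}

\begin{thm}\label{thm:main}
Let $d\ge3$, $l\ge d-1$ and $K\ge1$. There is a constant $C$ such that, for all sufficiently small $\eps$ and all $M\ge C\log(1/\eps)$,
\[
\log N(\eps,M)=\Theta\big(\log(1/\eps)+\log^2Z\big),\qquad Z=\max\{1,\ \eps^{-(d-1)}/M\}.
\]
The upper bound is attained by a deterministic planner and holds for every $l\ge1$.
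\end{thm}

Let $\tau=2^{-b}$. The next lemma is a standard chattering argument, proved in Appendix A.

\begin{lemma}\label{lem:chatter}
There is a power of two $h_0=\Theta(\eps^2)$, depending only on $\eps,d,l,K$, with the following property. For every trajectory $\pi$ from $x_0$ with $t_\pi\le1$ there is a control $\Upsilon$, made of constant pieces of duration $h_0$ with values in $\U\cap\tau\ints^l$, whose trajectory $\bar\pi$ has duration at most $t_\pi$ and stays within $\eps/4$ of $\pi$. The final states of $\pi$ and $\bar\pi$, and their costs, also differ by at most $\eps/4$.
\end{lemma}

\section{Algorithms}
\label{sec:algos}

\subsection{From Covers to Walls}

\head{Recomputation:} \sweep\ splits a time interval into at most three pieces and treats each piece recursively. It stores nodes only at the junctions, and only while the recursive call is in progress. If these nodes do not fit in memory, they are generated one group at a time.

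\head{Storage on Walls:} The junctions are placed where the trajectory comes near one of a few hyperplanes, called walls. This saves one dimension. A trajectory need not approach a wall near the middle of its interval, but in that case its middle part is confined to a small cube. The recursion therefore follows both the duration and the diameter of a piece.

A \emph{scale} $(h,\rho)$ stands for trajectories of duration at most $h$ and diameter at most $\rho$. The initial scale is $(1,K)$, and there are two ways to descend:
\[
\sA(h,\rho)=\big(h/2,\ \min\{2\rho,Kh/2\}\big),\qquad \sB(h,\rho)=(h,\ \rho/2).
\]
The \emph{walls} $\walls_\rho$ consist of the states with some coordinate in $(\rho/4)\ints$.

\head{Pruning without Bias:} Keeping the cheapest node of each ball may displace a trajectory in the same direction at every junction. There are about $1/h$ junctions at time scale $h$, so the radius would have to be about $\eps h$. The number of stored nodes would then be as large at fine scales as at coarse ones. Here each witness keeps instead the node that minimizes cost plus a quadratic penalty. Any discarded node is then nearly an average of kept ones, so displacements can cancel. As a result, the number of witnesses decreases geometrically with the scale.

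\subsection{The \sweep\ Planner}

The parameters are
\begin{gather*}
D=3\log(1/h_0)+\lceil\log(K^2/\eps)\rceil,\qquad \eta=\frac{\eps}{96Ke^KD},\qquad \Lambda=\frac{K3^D+1}{\eta h_0},\\
w_h=\frac{\eps\,h^{3/4}}{4K},\qquad \delta_h=\eta\,h^{3/4},\qquad s_h=\frac{\eta\,h^{7/8}}{\sqrt d}.
\end{gather*}
Here $D=\Theta(\log(1/\eps))$ will bound the recursion depth. The lengths $w_h\ge\delta_h\ge s_h$ are the tolerance around a wall, the pruning radius and the spacing of witnesses.

\begin{definition}[Witnesses]
Let $Q$ be a cube of side $\rho$. The set $S(Q,h,\rho)$ consists of the pairs $(y,\mu)$ such that $y\in s_h\ints^d$ is within $2\rho$ of $Q$ and within $3w_h$ of $\walls_\rho$, and $\mu\delta_h$ is a power of two in $[1,2\Lambda]$. The \emph{representative} of $(y,\mu)$ in a finite set $P$ of nodes is the node $(x,c)\in P$ that minimizes
\[
c+\mu|x-y|^2\quad\text{subject to}\quad|x-y|\le\delta_h,
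\]
if there is one. Ties are broken by a fixed rule.
\end{definition}

Algorithms \ref{alg:sweep} and \ref{alg:chain} \emph{yield} nodes one at a time to their caller and do not store their output. The group size $M'$ is fixed in Lemma~\ref{lem:resources}. The planner calls $\sweep(\{(x_0,0)\},1,K)$ and retains the cheapest yielded node in $\Xgoal$.

\begin{algorithm}[h]
\caption{$\sweep(V,h,\rho)$}\label{alg:sweep}
\ForEach{half-open cube $Q$ of the grid $\rho\ints^d$ that contains a node of $V$}{
 $V_Q\leftarrow$ the nodes of $V$ in $Q$\;
 \eIf{$h=h_0$}{
  \ForEach{$z\in V_Q$ and $(u_1,t_1),(u_2,t_2)$ on the $\tau$-grid with $t_1+t_2\le h_0$}{
   propagate $z$ by $(u_1,t_1)$, then by $(u_2,t_2)$; {\bf yield} the result if there is no collision\;}
 }{
  $\Omega\leftarrow\{\sA,\sA\sA\}$\;
  \lIf{$\rho>8w_h$}{$\Omega\leftarrow\Omega\cup\{\sB,\sA\sB,\sB\sA,\sA\sB\sA\}$}
  \lForEach{$\omega\in\Omega$}{{\bf yield} all nodes of $\chain(V_Q,\omega,Q,h,\rho)$}
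 }
}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\chain(V,\omega,Q,h,\rho)$}\label{alg:chain}
$(h',\rho')\leftarrow$ the first letter of $\omega$ applied to $(h,\rho)$; \ $\omega'\leftarrow$ the rest of $\omega$\;
\eIf{$\omega'$ is empty}{{\bf yield} all nodes of $\sweep(V,h',\rho')$\;}{
 \ForEach{group of $M'$ consecutive witnesses of $S(Q,h,\rho)$ (the last may be smaller)}{
  run $\sweep(V,h',\rho')$, maintaining the set $V'$ of the group's representatives in its output\;
  {\bf yield} all nodes of $\chain(V',\omega',Q,h,\rho)$, then discard $V'$\;}
}
\end{algorithm}

\head{Returning the Trajectory:} The solution has at most $2\cdot3^D$ edges and may not fit in memory. It can be printed edge by edge. In the $k$-th repetition of the run, each node carries its number of edges and the control and duration of its $k$-th edge. This takes $O(1)$ words per node and a factor $\eps^{-O(1)}$ in time.

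\head{Asymptotic Optimality:} Running the planner for $\eps,\eps/2,\eps/4,\dots$ gives an anytime method. By Theorem~\ref{thm:correct}, the limit of its best cost is at most $c^*$. It can be run with $O(\log(1/\eps))$ nodes at the current accuracy $\eps$.

\section{Analysis}
\label{sec:analysis}

Sections \ref{sec:resources}--\ref{sec:tracking} prove the upper bound in Theorem~\ref{thm:main}. Sections \ref{sec:mazes}--\ref{sec:lower} prove the lower bound. Throughout, $d\ge3$.

\subsection{Time and Memory of \sweep}
\label{sec:resources}

\begin{lemma}\label{lem:scales}
Every scale that occurs has the form $h=2^{-i}$, $\rho=Kh2^{-j}$ with integers $i,j\ge0$, and satisfies $\rho\ge4w_h$. Its \emph{rank} $3i+j$ increases with every recursive call of \sweep\ and is at most $D$. Furthermore,
\[
|S(Q,h,\rho)|=O\big(\eps^{-(d-1)}D^{d+1}\,2^{-(3i+j)/24}\big).
\]
\end{lemma}

\pf The step $\sA$ maps $(i,j)$ to $(i+1,\max\{j-2,0\})$, and $\sB$ maps it to $(i,j+1)$. Both increase the rank. Since $h_0^{1/4}=\Theta(\sqrt\eps)$, the inequality $Kh\ge4w_h$ holds for all $h\ge h_0$. Hence $\rho\ge4w_h$ holds initially and is preserved by $\sA$. It is preserved by $\sB$, which is used only when $\rho>8w_h$. It follows that $2^j\le Kh/(4w_h)\le K^2/\eps$, so the rank is at most $D$.

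The points $y$ lie in $O(1)$ slabs of side $O(\rho)$ and thickness $6w_h$. Their number is
\[
O\big(\rho^{d-1}w_h/s_h^d\big)=O\big(\eps^{-(d-1)}D^d\,2^{-j(d-1)}\,2^{-i(d-2)/8}\big).
\]
There are $O(D)$ values of $\mu$, and $d\ge3$ gives the stated bound. \done

\begin{lemma}\label{lem:resources}
For $M\ge C\log(1/\eps)$ and a suitable $M'=\Theta(M/D)$, \sweep\ is a planner with memory $M$ that halts after $\eps^{-O(1)}2^{O(\log^2Z)}$ iterations.
\end{lemma}

\pf Each call of \sweep\ in progress holds $V_Q$, at most two sets of representatives, and $O(M')$ words. The total is $O(M'D)$, which determines $M'$.

Representatives lie within $3\rho$ of $Q$, and a child scale has $\rho'\ge\rho/2$. So the input of any call meets at most $15^d$ of its cubes. A call at depth $p$ has rank at least $p$. By Lemma~\ref{lem:scales}, its witnesses form at most
$\kappa_p=\lceil C'ZD^{d+2}2^{-p/24}\rceil$
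groups, for a constant $C'$. With six patterns $\omega$ of at most three letters, it makes at most $15^d\cdot18\,\kappa_p^2$ child calls. Only $O(\log(ZD))$ of the $\kappa_p$ exceed $1$, so
\[
\textstyle\sum_p\log\kappa_p=O(\log^2(ZD))=O(\log^2Z+\log(1/\eps)).
\]
There are thus $\eps^{-O(1)}2^{O(\log^2Z)}$ calls. A call with $h=h_0$ has $\eps^{-O(1)}$ input nodes, by Lemma~\ref{lem:scales}, and tries $\eps^{-O(1)}$ controls on each. \done

The same count bounds the arithmetic operations between propagations. Also, the trajectory to any node passes through at most $3^D$ calls with $h=h_0$. Every node therefore has cost in $[0,K3^D]$.

\subsection{Properties of the Pruning Rule}

\begin{lemma}\label{lem:mixture}
Let $P$ be a finite set of nodes with costs in $[0,K3^D]$. Let $(x,c)\in P$, where $x$ is within $\rho+w_h$ of $Q$ and within $2w_h$ of $\walls_\rho$. Then there is a probability distribution on the representatives $(x',c')$ of $S(Q,h,\rho)$ in $P$ such that
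\[
|x'-x|\le2\delta_h\ \text{ always},\qquad |\E x'-x|\le2\eta h,\qquad \E c'\le c+\eta h .
\]
\end{lemma}

\pf Fix $\lambda\in\reals^d$ with $|\lambda|\le\Lambda$. Let $\mu\delta_h$ be the least power of two that is at least $\max\{1,|\lambda|\}$. Put $y^*=x-\lambda/(2\mu)$, and let $y$ be a nearest point of $s_h\ints^d$. Then $|x-y^*|\le\delta_h/2$ and $|y-y^*|\le\sqrt d\,s_h/2\le\delta_h/2$. So $|x-y|\le\delta_h$. Since $\delta_h\le w_h\le\rho/4$, the pair $(y,\mu)$ is a witness.

Its representative $(x',c')$ exists and satisfies $c'+\mu|x'-y|^2\le c+\mu|x-y|^2$. Write $\xi=x'-x$, so that $|\xi|\le2\delta_h$. Expanding the square and using $2\mu(x-y)=\lambda+2\mu(y^*-y)$ gives
\[
c'-c+\lambda\cdot\xi\ \le\ -\mu|\xi|^2-2\mu\,\xi\cdot(y^*-y)\ \le\ \mu|y^*-y|^2\ \le\ \frac{2(1+|\lambda|)}{\delta_h}\cdot\frac{d\,s_h^2}{4}\ \le\ (1+|\lambda|)\,\eta h .
\]
Consider now distributions on the representatives with $|\xi|\le2\delta_h$. The function $\E[c'-c+\lambda\cdot\xi]-\eta h|\lambda|$ is linear in the distribution and concave in $\lambda$. By the minimax theorem, one distribution makes it at most $\eta h$ for all $|\lambda|\le\Lambda$. Taking $\lambda=0$ gives the cost bound. Taking $\lambda$ of length $\Lambda$ in the direction of $\E\xi$, and using $c'\ge0$, gives $\Lambda(|\E\xi|-\eta h)\le c+\eta h\le K3^D+1$. Hence $|\E\xi|\le\eta h+\eta h_0\le2\eta h$. \done

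\subsection{Near-Optimality of \sweep}
\label{sec:tracking}

\begin{thm}\label{thm:correct}
Under Assumption~\ref{ass:lip}, if $c^*_\eps<\infty$, then \sweep\ yields a node in $\Xgoal$ of cost at most $c^*_\eps+\eps$.
\end{thm}

\pf Take an $\eps$-robust solution of cost at most $c^*_\eps+\eps/4$, and let $\Upsilon$ and $\bar\pi$ be given by Lemma~\ref{lem:chatter}. The proof follows a random sequence of nodes through the deterministic run. The tracked node moves under $\Upsilon$ and occasionally \emph{jumps} to a representative.

One estimate is used repeatedly. Suppose a path follows $\Upsilon$ except for jumps, all of whose partial sums have norm at most $e^{-K}w$. Its distance $\Delta$ from the jump-free trajectory with the same initial state satisfies $\Delta(t)\le e^{-K}w+K\int^t\Delta$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
\Delta(t)\le w\quad\text{throughout}.
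\end{equation}

\head{Tasks:} A \emph{task} consists of a call $\sweep(V,h,\rho)$ made in the run, a node $z\in V$, and a time interval $I$ with endpoints in $\tau\ints$. It is required that $|I|\le h$ and that the trajectory $\pi$ from $z$ under $\Upsilon|_I$ has diameter at most $\rho$. The top task consists of the initial call, the root and the domain of $\Upsilon$.

Executing a task moves the tracked node from $z$ to a node yielded by the call. The whole process \emph{aborts} as soon as, for some unfinished task of scale $(h,\rho)$, the sum of the jumps made since that task began has norm greater than
\[
e^{-K}w_h=24D\eta h^{3/4}.
\]
Until then, (\ref{eq:gronwall}) applies to every unfinished task, both to the path so far and to its jump-free continuation. A task is executed as follows.

\emph{Case 1: $h=h_0$.} The control $\Upsilon|_I$ has at most two constant pieces, so the call tries it on $z$. By (\ref{eq:gronwall}) for the top task, the trajectory stays within $w_1\le\eps/4$ of $\bar\pi$. It is therefore collision-free, and its endpoint is yielded.

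\emph{Case 2: $h>h_0$ and $|I|\le h/2$.} Pass $z$ and $I$ to the child call of the pattern $\sA$.

\emph{Case 3: $h>h_0$ and $|I|>h/2$.} Call a time $t\in I\cap\tau\ints$ \emph{marked} if $\pi(t)$ is within $w_h$ of $\walls_\rho$. Let $t^\circ=\min I+h/2$. If $t^\circ$ is marked, cut $I$ there and use the pattern $\sA\sA$. Otherwise $\rho>8w_h$, because every state is within $\rho/8$ of a wall. In that case cut $I$ at the last marked time before $t^\circ$ and at the first one after it, whenever these exist. The piece containing $t^\circ$ gets the letter $\sB$ and the others get $\sA$. Each $\tau$-step of the $\sB$-piece has an unmarked endpoint, and $K\tau\le w_h$. So $\pi$ meets no wall on that piece and has diameter at most $\rho/4$ there.

The pieces are executed in order as tasks, and they satisfy the requirements. Indeed, the jump-free trajectory from the tracked node is within $w_h$ of $\pi$. On an $\sA$-piece it has duration at most $h/2$, and diameter at most $Kh/2$ and at most $\rho+2w_h\le2\rho$. On the $\sB$-piece it has diameter at most $\rho/4+2w_h\le\rho/2$.

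At a cut, the tracked node belongs to the output $P$ of the child call, which is the same for every group of witnesses. It is within $\rho+w_h$ of the cube $Q$ containing $z$, and within $2w_h$ of $\walls_\rho$. Jump to a representative drawn according to Lemma~\ref{lem:mixture}, and continue in the pass of \chain\ that stores it.

\head{Aborting is Unlikely:} Consider a task of scale $(h,\rho)$ together with its descendants. Those at one depth have non-overlapping intervals. One with time scale $h'$ makes at most two cuts, and none unless its interval is longer than $h'/2$. Cuts occur at no more than $D$ depths. Summing over all these cuts,
\begin{equation}\label{eq:cuts}
\textstyle\sum h'\le4Dh,\qquad\text{and hence}\qquad\sum(2\delta_{h'})^2\le16D\eta^2h^{3/2}.
\end{equation}
By Lemma~\ref{lem:mixture}, the conditional means of the jumps have total norm at most $8D\eta h\le8D\eta h^{3/4}$. In each coordinate, the centered jumps are martingale differences, each confined to an interval of length $4\delta_{h'}$ that is known before the draw. Apply the maximal Azuma--Hoeffding inequality with (\ref{eq:cuts}). The probability that some partial sum exceeds $16D\eta h^{3/4}$ in absolute value is at most $2e^{-8D}$. Tasks are indexed by positions in a ternary tree of depth $D$. The process therefore aborts with probability at most $2d\cdot3^{D+1}e^{-8D}\le\eps^2$.

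\head{The Cost:} Let $\Gamma$ be the total change of cost at jumps, until the process ends or aborts. Lemma~\ref{lem:mixture} and (\ref{eq:cuts}) give $\E\Gamma\le4D\eta\le\eps/24$. The tracked node has nonnegative cost, and at most $K$ is accumulated between jumps, so $\Gamma\ge-K$. Thus $\E[\Gamma;\text{no abort}]\le\eps/24+K\eps^2$, and some outcome without abort has $\Gamma\le\eps/4$.

In this outcome the path stays within $w_1=\eps/(4K)$ of $\bar\pi$. Its last node is yielded by the initial call and lies within $\eps/2$ of the end of the robust solution, hence in $\Xgoal$. Its cost is at most $cost(\bar\pi)+Kw_1+\Gamma\le c^*_\eps+\eps$. \done

Together with Lemma~\ref{lem:resources}, this proves the upper bound in Theorem~\ref{thm:main}.

\subsection{From Graphs to Planning Problems}
\label{sec:mazes}

The lower bound uses a point that drifts forward at unit speed, with duration as the cost:
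\begin{equation}\label{eq:drift}
\dot x=(1,u_1,\dots,u_{d-1}),\qquad g=1,\qquad x_0=0 .
\end{equation}
A \emph{graph} will mean a layered directed multigraph, with edges between consecutive layers. Its first layer is a start vertex and its last layer is a goal vertex. A \emph{setting} declares each edge open or closed.

\begin{definition}[Realization]\label{def:real}
A realization of a graph assigns to each setting a problem for system (\ref{eq:drift}). It has disjoint polyhedral \emph{chambers} $C_v\subseteq[-1,1]^d$, one per vertex and independent of the setting, which cover $\Xfree$. The start chamber contains $x_0$, and:
\begin{enumerate}
\item[(i)] $\Xfree\cap C_v$ and $\Xgoal\cap C_v$ depend only on which edges leaving $v$ are open;
\item[(ii)] the chambers met by any collision-free trajectory form, in order, a path of open edges.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:embed}
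Let $d\ge3$. A graph with $L$ layers and at most $n$ vertices and $n$ edges has a realization with polyhedral free space and with $\Xgoal$ in the goal chamber, in which every open path from start to goal gives a $\delta$-robust solution, where $1/\delta=O(L\,n^{1/(d-1)}\log n)$.
\end{lemma}

The proof is in Appendix B. In any realization, a propagation can be answered by following it from chamber to chamber. In $C_v$ the simulator inspects the edges leaving $v$, and $v$ is said to be \emph{visited}. It reports a collision if the trajectory meets an obstacle in $C_v$, or leaves $C_v$ other than for the head of an open edge. An iteration thus visits at most $L$ vertices, along an open path that begins at the chamber of a stored node. Its answer depends only on the edges inspected.

Every node has its state in $2^{-2b}\ints^d\cap[-1,1]^d$, and its cost equals its first coordinate. The memory of a planner therefore takes $2^{O(Mb)}$ values.

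\subsection{A Graph that Forces Recomputation}
\label{sec:graph}

Let $\gamma,k,m$ be positive integers with $m$ even, and set
\[
r=256\gamma,\qquad R=r^2,\qquad H=2\gamma m,\qquad W=8Hr^5,\qquad n=3^kmr^{10},\qquad L=2^{k+1}+1 .
\]
Assume in this subsection that
\begin{equation}\label{eq:conditions}
r\ge\log n+2,\qquad m\ge2M,\qquad m\ge L .
\end{equation}

\head{Blocks:} A block of width $\nu$ has $\nu$ inputs and $\nu$ outputs. At level $0$ it consists of $\nu$ vertices, each being both an input and an output. At level $j\ge1$ it has three parts in series:
\begin{itemize}
\item A level-$(j-1)$ block of width $\nu$. Its inputs are the inputs of the whole block, and its outputs are called \emph{sources}.
\item A level-$(j-1)$ block of width $2\nu$. An input and the corresponding output form a \emph{track}, and that output is the \emph{track end}. The tracks are divided into $\nu/R$ \emph{bundles} of $2R$ tracks.
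\item A new layer of $\nu$ outputs.
\end{itemize}
Each source owns $R$ \emph{tokens}, and a public \emph{wiring} assigns each token to a bundle of its block. For each token of source $i$ and each track in the token's bundle there are two edges. One leads from source $i$ to the input of the track, and the other from the track end to output $i$.

The full graph is a level-$k$ block of width $W$, with edges from the start vertex to all inputs and from all outputs to the goal vertex. It has $L$ layers. The number of edges per unit width obeys $e_j=3e_{j-1}+4R^2$ with $e_0=0$. So there are at most $2R^23^kW\le n$ edges, and likewise at most $n$ vertices. A \emph{level-$j$ vertex} is an output of a level-$j$ block.

\head{The Hidden Setting:} Each source chooses one of its tokens uniformly at random to be \emph{special}. A special token is its own \emph{label}, and all other tokens have the label $\bot$. A bundle \emph{overflows} if it receives at least $2R$ special tokens. Otherwise, its special labels and $\bot$ are mapped to its tracks by a uniformly random injection. All these choices are independent.

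For every token, the edge from its source to the track of its label is open. For a special token, its edge from that track end to the output is open too. The remaining edges inside blocks are closed. All edges from the start vertex are open. Exactly one edge into the goal vertex is open, from an independent uniformly random output $o^*$.

Suppose no bundle overflows. The tracks labeled $\bot$ are dead ends, and each special token has a track to itself. Induction on the level gives:
\begin{itemize}
\item[($\ast$)] Along open edges, input $i$ of a block reaches output $i$, and every vertex of a block reaches at most one output of that block.
\end{itemize}
In particular, the goal is reachable. Only one of the $R$ open edges at a source is useful, however, and testing an edge means crossing a block of the level below.

\begin{lemma}\label{lem:wiring}
There is a wiring for which an overflow has probability at most $1/2$, and the tokens of any $q\le H$ sources occupy at least $qR-Hr$ distinct bundles.
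\end{lemma}

\pf Assign the tokens to bundles independently and uniformly. Fix $H$ sources and reveal their tokens in order. Each lands in an already occupied bundle with conditional probability at most $HR/(W/R)=1/(8r)$. The probability of $Hr$ such repeats is at most $\binom{Hr^2}{Hr}(8r)^{-Hr}\le(e/8)^{Hr}\le2^{-Hr}$. A union bound over the sets of $H$ sources gives $(n2^{-r})^H\le1/4$. A subset of such a set has no more repeats than the set itself.

The number of special tokens in a bundle is binomial with mean $R$. By Chernoff's bound, an overflow has probability at most $ne^{-R/3}\le1/4$ on average over the wiring. By Markov's inequality, it has probability above $1/2$ for at most half of the wirings. Some wiring therefore has both properties. \done

Fix this wiring. The next lemma says that progress at one level requires much more progress at the level below.

\begin{lemma}\label{lem:progress}
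Fix any realization and any planner with memory $M$. Call an interval of iterations \emph{bad} if, for some $1\le j\le k$, it visits at least $m$ distinct level-$j$ vertices and at most $H$ distinct level-$(j-1)$ vertices. The probability that there is no overflow and a bad interval begins within the first $\gamma^k$ iterations is at most $k\gamma^k\,2^{O(M(b+\log n))-m}$.
\end{lemma}

\pf Fix $j$, the planner's random string, $o^*$, and the hidden choices of all levels other than $j$, without overflow. The choices of level $j$ remain random. They affect only edges leaving level-$(j-1)$ vertices, which are the sources and track ends of level-$j$ blocks.

By ($\ast$), a stored node in the second part of a level-$j$ block can reach at most one of its track ends, and the fixed choices determine which. Call these track ends \emph{preloaded}. A \emph{snapshot} consists of an iteration number up to $\gamma^k$, a memory content, and a claim for each preloaded track end that names its open outgoing edge, if any. There are at most $\gamma^k2^{O(Mb)}(n+1)^M$ snapshots, and this set does not depend on the choices of level $j$.

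Fix a snapshot and run the planner from it, answering inspections of preloaded track ends according to the claims. Stop just before an $(H+1)$-st distinct level-$(j-1)$ vertex is visited. A bad interval of the true run is reproduced by the snapshot that describes its beginning correctly. By a union bound, it suffices to prove the following: the probability that level $j$ does not overflow and this run visits $m$ distinct level-$j$ vertices is at most $2^{-m}$.

Generate the injections lazily, giving each label a uniformly random unused track when it first appears in its bundle. Halt if no track is left, which happens only under overflow. This needs access to the special tokens only through \emph{questions} of the form ``is this token special?'', none of which is asked twice:
\begin{itemize}
\item When a source is first visited, process its tokens in order. If a token is the first one processed in its bundle, its label is new whatever it is. It receives a uniform track, and no question is asked. Otherwise, ask about this token and about the first token of the bundle. The labels of all processed tokens in the bundle are then known.
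\item A visited track end that is not preloaded was reached from a source visited in this run. By ($\ast$), its track has been given to a processed token. Ask about that token. The answer determines the open edge leaving the track end, if any.
\end{itemize}
For every choice of special tokens without overflow, this procedure produces the correct distribution of runs. By Lemma~\ref{lem:wiring}, it asks at most $2Hr+H\le3Hr$ questions.

At most $M\le m/2$ level-$j$ vertices hold a node of the snapshot or are entered from a preloaded track end. Every other visited level-$j$ vertex requires the answer ``yes'' for a token of its own source. Hence $m/2$ positive answers are needed.

Fix the coins of the lazy sampling. The questions then form a decision tree of depth at most $3Hr$. At most $\binom{3Hr}{m/2}$ answer sequences end with an $(m/2)$-th ``yes''. Each of them requires $m/2$ particular tokens to be special, which has probability at most $R^{-m/2}$. The probability in question is thus at most
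\[
\binom{3Hr}{m/2}R^{-m/2}\ \le\ \Big(\frac{6eH}{mr}\Big)^{m/2}=\Big(\frac{12e}{256}\Big)^{m/2}\le\ 2^{-m}.
\]
\done

\begin{lemma}\label{lem:time}
Condition on the absence of overflow. In any realization, a planner with memory $M$ visits the goal vertex in fewer than $\gamma^k$ iterations with probability at most $2r^{-5}+k\gamma^k\,2^{O(M(b+\log n))-m}$.
\end{lemma}

\pf Suppose that no bad interval begins within the first $\gamma^k$ iterations. The claim is that an interval in this range that visits $m$ distinct level-$j$ vertices has at least $\gamma^j$ iterations. This is clear for $j=0$.

For $j\ge1$, the interval visits more than $H=2\gamma m$ distinct level-$(j-1)$ vertices. Cut it greedily into shortest consecutive pieces that each visit at least $m$ of them, leaving a remainder that visits fewer. An iteration visits at most $L\le m$ vertices, so each piece visits at most $2m$. There are therefore at least $\gamma$ pieces, and the claim follows by induction.

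So fewer than $m$ level-$k$ vertices are visited in the first $\gamma^k-1$ iterations. Reaching the goal requires visiting $o^*$. Until that happens, the run agrees with the run in which all edges into the goal are closed. Hence $o^*$ is among the first $m$ level-$k$ vertices visited with probability at most $m/W\le r^{-5}$. Add the bound of Lemma~\ref{lem:progress} and divide by the probability of no overflow, which is at least $1/2$. \done

\subsection{The Lower Bound}
\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $d\ge3$ and $Z=\eps^{-(d-1)}/M\ge\log^{80d}(1/\eps)$. There are a graph and a random setting such that the realization of Lemma~\ref{lem:embed} always has an $\eps$-robust solution. In every realization, any planner with memory $M$ and word length at most $5\log(1/\eps)$ visits the goal vertex within $2^{c\log^2Z}$ iterations with probability at most $Z^{-1/8}$. Here $c>0$ depends only on $d$.
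\end{thm}

\pf Use Section~\ref{sec:graph}, conditioned on no overflow, with
\[
\gamma=\lfloor Z^{1/40}\rfloor,\qquad k=\Big\lfloor\frac{\log Z}{8d}\Big\rfloor,\qquad m=2^{k+2}M\lceil\log^3(1/\eps)\rceil .
\]
Then $6^k2^{k(d-1)}\le2^{2dk}\le Z^{1/4}$ and $n=O(6^kMZ^{1/4}\log^3(1/\eps))$. In particular $n\le MZ=\eps^{-(d-1)}$, and conditions (\ref{eq:conditions}) hold. Moreover,
\[
n\,(L\log n)^{d-1}=O\big(MZ^{1/2}\log^{d+2}(1/\eps)\big)=o(\eps^{-(d-1)}),
\]
so Lemma~\ref{lem:embed} gives clearance at least $\eps$. In Lemma~\ref{lem:time}, the first term is at most $Z^{-1/8}/2$. The second is $2^{-\Omega(\log^3(1/\eps))}$, since $\log(k\gamma^k)=O(\log^2(1/\eps))$. Finally, $\gamma^k=2^{\Omega(\log^2Z)}$. \done

\noindent{\bf Proof of Theorem~\ref{thm:main}:} Only the lower bound remains. Consider the graph with three layers and $\lceil1/\eps\rceil$ middle vertices. Open all edges from the start and one random edge into the goal. Since $d\ge3$, Lemma~\ref{lem:embed} realizes it with clearance at least $\eps$. An iteration visits at most one middle vertex, so $N(\eps,M)\ge1/(2\eps)$ for every $M$.

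If $Z<\log^{80d}(1/\eps)$, then $\log^2Z=O(\log(1/\eps))$ and this bound suffices. Otherwise Theorem~\ref{thm:lower} also gives $\log N(\eps,M)\ge c\log^2Z$. The larger of two lower bounds is at least their average. \done

The hard problem above depends on $\eps$. Asymptotic optimality concerns one problem at ever finer accuracy, and the same threshold applies there. The proof is in Appendix C.

\begin{coro}\label{coro:fixed}
Let $d\ge3$ and $0<\theta<d-1$. There are $c>0$ and a random problem for system (\ref{eq:drift}), whose distribution depends neither on $\eps$ nor on the planner, such that for all small $\eps$:
\begin{enumerate}
\item[(i)] \sweep\ with memory $\lceil\eps^{-(d-1)}\rceil$ finds a solution of cost at most $c^*+4\eps$ in $\eps^{-O(1)}$ iterations;
\item[(ii)] any planner with memory at most $\eps^{-(d-1-\theta)}$ finds one within $\eps^{-c\log(1/\eps)}$ iterations with probability $O(\eps^{\theta/16})$.
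\end{enumerate}
\end{coro}

\section{Discussion and Conclusion}
\label{sec:discussion}

In the model studied here, asymptotic optimality by itself needs almost no memory: $O(\log(1/\eps))$ nodes give accuracy $\eps$ in quasi-polynomial time. What costs memory is a polynomial rate. It requires about as many nodes as cover a hypersurface, and it does not require a cover of the state space.

\head{Access to the Environment:} The lower bound depends on propagation starting from stored nodes. A planner that can test arbitrary states for collision can read every edge of the hard graph. It then faces ordinary directed reachability, for which a superpolynomial bound of this kind would resolve a major open question in complexity theory. The upper bound remains valid with such access.

\head{Practical Use:} The exponents are determined only up to constant factors, and those of \sweep\ are large. No experiments are reported, and no claim is made that \sweep\ outperforms \sst\ at practical accuracies. The hard environments are intricate, and simpler classes of obstacles may need less memory.

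\head{Two Dimensions:} The assumption $d\ge3$ is used in both bounds. It lets corridors pass one another, and it makes the number of witnesses decrease with the scale. The trade-off for $d=2$ is left open.

\section*{Appendix A}

This appendix proves Lemma~\ref{lem:chatter}, which replaces a measurable control by one that the planner can enumerate.

\medskip
\pf Let $a$ be a power of two in $(c\eps/2,c\eps]$, for a small constant $c$, and let $h_0=a^2$. Append the accumulated cost to the state. Over an interval $[qa,(q+1)a]\subseteq[0,t_\pi]$, the augmented state of $\pi$ changes by
\[
\int_{qa}^{(q+1)a}F(\pi(qa),u(t))\,dt+O(a^2)=a\sum_{i=1}^{d+2}\lambda_iF(\pi(qa),u_i)+O(a^2).
\]
The convex combination exists by Carath\'eodory's theorem in $\reals^{d+1}$. Round the $\lambda_i$ to nonnegative multiples of $a$ with sum $1$, changing each by at most $a$. Round the $u_i$ to $\U\cap\tau\ints^l$. Since $\tau\le a$, the right side changes by $O(a^2)$.

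On this interval, let $\Upsilon$ apply each $u_i$ for time $\lambda_ia$, which is a multiple of $h_0$. The distance $\Delta_q$ between the two augmented states at time $qa$ satisfies $\Delta_0=0$ and $\Delta_{q+1}\le(1+Ka)\Delta_q+O(a^2)$. Hence $\Delta_q=O(a)$. Motion within an interval contributes a further $O(a)$, as does omitting the last incomplete interval. For small $c$ the total is at most $\eps/4$. \done

\section*{Appendix B}

This appendix proves Lemma~\ref{lem:embed}. It uses one published fact: every permutation of the grid $\{0,\dots,q-1\}^p$ is a product of at most $(2p-1)q$ steps, each exchanging disjoint pairs of adjacent sites. This follows from the bounds $rt(P_q)\le q$ and $rt(G\times G')\le2\,rt(G)+rt(G')$ on the routing numbers of paths and products \citep{ACG94}.

\medskip
\pf The construction is made at a large size and then shrunk. Write a state as $(t,y)$ with $y\in\reals^{d-1}$. Choose an even $q=O(n^{1/(d-1)})$ with $q^{d-1}\ge2n$. The \emph{sites} are the points of $10\{0,\dots,q-1\}^{d-1}$. They can be partitioned into at least $n$ adjacent pairs. Divide the $t$-axis into \emph{rounds} of length $20$. A \emph{lane} is a piecewise linear curve $y(t)$ that is at a site between rounds. Its \emph{tube} is $\{(t,y):\|y-y(t)\|\le1\}$.

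\head{Operations:} During a round, a lane either stays at its site or takes part in an operation on two adjacent sites $a$ and $a+10e_i$. Different operations use disjoint sites.
\begin{itemize}
\item In an \emph{exchange}, lanes on the two sites trade places (a site may be empty). They pass at mid-round through $a+5e_i+3e_{i'}$ and $a+5e_i-3e_{i'}$, for some $i'\ne i$. Such an index exists because $d\ge3$.
\item In a \emph{split}, a lane forks into one that stays and one that moves straight to the other, empty site.
\item A \emph{merge} is a split reversed in time.
\end{itemize}
All slopes are at most $1/2$. The two lanes of an exchange are at distance at least $\min_{s\in[0,1]}\max\{10-10s,6s\}=3.75$. Lanes that do not share an operation are at distance at least $10-6=4$. So tubes touch only in splits and merges.

\head{Layers:} Suppose there is one lane for each vertex of a layer. End the lanes of vertices with no outgoing edge. Then perform $\lceil\log n\rceil$ phases. Each phase permutes the lanes so that each has a pair of sites to itself, and then splits those that need it. This produces one lane per outgoing edge. Next comes a \emph{gate round}, in which all lanes stay. Finally, $\lceil\log n\rceil$ phases of permutations and merges join the lanes of edges with a common head. A vertex with no incoming edge starts a new lane at an empty site. Each layer takes $O(q\log n)$ rounds.

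The lane of the start vertex stays at $y=0$ for $-20\le t\le20$. The lane of the goal vertex stays for one final round, and its tube in that round is $\Xgoal$. The free space is the union of all tubes, except the tubes of closed edges during their gate rounds.

\head{Chambers:} The chamber $C_v$ consists of the tubes that merge into the lane of $v$ or split from it, together with the tube of that lane. It begins just after the preceding gate round and extends through the following one. Property (i) of Definition~\ref{def:real} is immediate. Chambers of one layer are at positive distance from each other, and chambers of different layers occupy disjoint ranges of $t$. Since $t$ increases along trajectories, a collision-free trajectory changes chamber only at the end of a gate round, in the tube of an open edge. This is property (ii).

An open path from start to goal defines a curve of slope at most $1/2$ whose whole tube is free. Follow it from $t=0$ to the middle of the final round. This is a trajectory of (\ref{eq:drift}). The ball of radius $1/2$ around each of its states lies in the tube, and the last such ball lies in $\Xgoal$. System (\ref{eq:drift}) is invariant under a uniform scaling of states and time. Shrinking by a factor $O(Lq\log n)$ places everything in $[-1,1]^d$ and gives the stated clearance. \done

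\section*{Appendix C}

This appendix proves Corollary~\ref{coro:fixed} by placing infinitely many hard problems side by side, with the narrower ones leading to cheaper solutions.

\medskip
\pf The free space contains the room $[-\frac14,\frac12]\times[-\frac12,\frac12]^{d-1}$. For each $j\ge j_0$ choose a cube of side $\Theta(j^{-2})$ inside $(\frac12,\frac34)\times[-\frac14,\frac14]^{d-1}$, so that the projections of the cubes to the last $d-1$ coordinates are disjoint. Apply Theorem~\ref{thm:lower} with
\[
\eps_j=C''j^22^{-j},\qquad M_j=\lceil2^{(j+2)(d-1-\theta)}\rceil .
\]
For large $j_0$, the corresponding $Z_j$ is at least $2^{\theta j/2}$ and satisfies the hypothesis of that theorem. Shrink the realization of Lemma~\ref{lem:embed} into the $j$-th cube. For a suitable constant $C''$ its clearance is still at least $2^{-j}$. Extend its first lane back to the room and its last lane forward to $t=1$. The goal region in this lane is the part with $t\ge\frac34+2^{-j}$. The settings for different $j$ are independent.

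Every solution costs more than $\frac34$. Choosing $j$ with $\eps\le2^{-j}<2\eps$ shows that $c^*_\eps\le\frac34+3\eps$. Thus $c^*=\frac34$, and (i) follows from Lemma~\ref{lem:resources} and Theorem~\ref{thm:correct}.

A solution of cost at most $c^*+4\eps$ reaches the goal vertex of some graph $j$ with $2^{-j}\le4\eps$. For each such $j$, the planner in (ii) has memory at most $M_j$ and word length at most $5\log(1/\eps_j)$. Fix the settings of all other graphs, and regard everything outside the other chambers of graph $j$ as its start chamber. This is a realization of graph $j$. By Theorem~\ref{thm:lower}, its goal vertex is visited within $2^{\Omega(j^2)}$ iterations with probability at most $2^{-\theta j/16}$. Summing over $j\ge\log(1/\eps)-2$ proves (ii). \done

\end{document}
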